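# How much can the locations improve spatial regression? A lower bound and a nearly matching example

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Lipschitz regression on $n$ lattice sites when the estimator only knows which of $q$ cells contains each observation. The functional covariates are i.i.d., with small ball probabilities of order $u^D$, $D>1$. The noise is stationary, independent of the covariates, and mixes faster than any polynomial. Its marginal law has finite Fisher information and all moments. For every such noise, even of known law, the minimax root mean square error is at least
$$n^{-o(1)}\min\{n^{-1/(D+2)},\;n^{-1/D}+q^{-1/(D-1)}\}.$$
A single bounded, 1-dependent noise attains this bound up to logarithms, for all partitions into equal cubes of side at least 2. When $D\le1$, the same noise allows the noiseless rate, up to logarithms, once there are $C\log^2n$ cubes.

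**Keywords:** minimax lower bound, spatial process, functional data, coarsened locations, permanent

**AMS subject classifications:** 62G08, 62C20, 62M30

## 1. Introduction

A regression estimator for spatial data may use the sites of the observations or ignore them. For functional covariates, the kernel estimator of Dabo-Niang et al. (2011) ignores them. Ternynck (2014) adds a second kernel, of bandwidth $\rho$, acting on the sites. With $n$ observations in $\mathbb Z^N$ and small ball probabilities of order $b^D$, the resulting error bound is $b+(n\rho^Nb^D)^{-1/2}$. This is never of smaller order than $n^{-1/(D+2)}$, the rate for independent data (Stone (1982)), although the second kernel performs well in that paper's simulations. We ask how much any estimator can gain from knowing the sites at a given resolution.

Earlier rates concern fully known sites. Bouka (2026) obtains the independent rate for functional nearest neighbours under short-range dependence. Xiao et al. (2003) use the correlation of the errors to improve the constant. For Gaussian errors satisfying a non-degeneracy condition, Yang (2001) shows that the minimax rate is the slower of the independent rate and the rate for estimating a mean. Imprecise locations have been studied in parametric models, for instance by Fronterrè et al. (2018) and by Burman et al. (2026), who permute sites within blocks. The closest tools are the bounds of Han and Niles-Weed (2024) for a randomly permuted vector observed through independent noise. We know of no earlier rate for the nonparametric problem below.

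Let $\mathcal I_n=\{1,\dots,m\}^N$, with $n=m^N$, and
$$Y_{\mathbf i}=r(X_{\mathbf i})+\varepsilon_{\mathbf i},\qquad \mathbf i\in\mathcal I_n .$$
The covariates lie in a separable semi-metric space $(\mathcal E,d)$, with open balls $B(x,u)$. The function $r$ belongs to the class $\mathcal L$ of 1-Lipschitz functions bounded by 1.

Let $\mathcal P$ be a deterministic partition of $\mathcal I_n$ into $q$ cells, of any shapes and sizes. A *$\mathcal P$-estimator* is an estimator that is unchanged when the pairs $(X_{\mathbf i},Y_{\mathbf i})$ are permuted within cells. It may use the laws of the covariates and of the noise. We study
$$\mathcal R_n(\mathcal P)=\inf_{\hat r}\ \sup_{r\in\mathcal L}\ \sup_{x\in\mathcal E}\ \big(\mathbb E[\hat r(x)-r(x)]^2\big)^{1/2},$$
where $\hat r$ ranges over $\mathcal P$-estimators. For $D>1$, our bounds are governed by
$$v(n,q)=\min\{n^{-1/(D+2)},\;n^{-1/D}+q^{-1/(D-1)}\}.$$

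**Remark 1.**

- The one-kernel estimator has $q=1$. The two-kernel estimator centred at a given site is a $\mathcal P$-estimator with $q$ cells if its spatial kernel takes $q$ values. Any method applied to normalized sites rounded to a grid of mesh $\rho$ has $q=\rho^{-N}$.
- The exponent $1/(D-1)$ has a heuristic explanation. At precision $\delta$, the unordered residuals of a cell form a histogram with about $1/\delta$ bins. Dependence can therefore supply about $q/\delta$ equations, whereas $r$ has $\delta^{-D}$ unknowns.

Section 2 states the lower bound, and Section 3 gives the example and its estimator. Section 4 concludes. All proofs are in the Appendix. The letters $c,C$ denote positive constants that do not depend on $n$, $\mathcal P$ or $r$.

## 2. Assumptions and main result

For finite sets of sites $S,S'$, let $\alpha(S,S')$ be the strong mixing coefficient between $(\varepsilon_{\mathbf i})_{\mathbf i\in S}$ and $(\varepsilon_{\mathbf i})_{\mathbf i\in S'}$.

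- **A1:** The $X_{\mathbf i}$ are i.i.d. with law $\mu$. For some $D,C_1,C_2>0$, we have $C_1u^D\le\mu(B(x,u))\le C_2u^D$ for all $x\in\mathcal E$ and $0<u\le1$.
- **A2:** The noise field is strictly stationary, centred and independent of the covariate field. Its marginal density $g$ has all moments, and $\sqrt g$ is absolutely continuous with $J=4\int((\sqrt g)')^2<\infty$.
- **A3:** For some finite function $\psi$ and some $\theta>0$,
$$\alpha(S,S')\le\psi(\operatorname{Card}S,\operatorname{Card}S')\operatorname{dist}(S,S')^{-\theta}.$$

**Remark 2.**

- A1 describes covariates of fractal type (Ferraty and Vieu (2006)). Call a maximal set of points at mutual distances at least $u$ a *$u$-net*. For $u\le1$, comparison of volumes shows that a $u$-net has of order $u^{-D}$ points, and at most $C$ of them lie in any ball of radius $2u$.
- A2 imposes regularity on the marginal law only. The joint law may be singular, so neighbouring errors may satisfy exact relations, linear or not.

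**Theorem 1.** *Let $D>1$ and $0<\kappa\le1$. Assume A1–A3 with $\theta\ge800N/\kappa^2$. There is $c>0$ such that, for all large $n$ and every partition $\mathcal P$ into $q$ cells,*
$$\mathcal R_n(\mathcal P)\ge c\,v(n,qn^\kappa).$$
*The bound also holds for the root of the mean square error integrated against $\mu$.*

Under exponential mixing, every $\kappa$ is allowed. For coarse partitions, the theorem determines the risk up to constants.

**Corollary 1.** *Under the assumptions of Theorem 1, if $q\le n^{(D-1)/(D+2)-\kappa}$, then $\mathcal R_n(\mathcal P)\asymp n^{-1/(D+2)}$. This order is attained by a kernel estimator that ignores the sites.*

Thus a polynomially large number of cells gives no improvement in order, for any noise in this class.

## 3. An example attaining the bound

Let $g$ be an even density as in A2. Take independent i.i.d. fields $(\eta_{\mathbf i})$, with density $g$, and $(\zeta_{\mathbf i})$, uniform on $\{0,1\}$. With $\mathbf e=(1,0,\dots,0)$, set
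$$\varepsilon_{\mathbf i}=\begin{cases}-\eta_{\mathbf i-\mathbf e}&\text{if }(\zeta_{\mathbf i-\mathbf e},\zeta_{\mathbf i})=(0,1),\\ \eta_{\mathbf i}&\text{otherwise.}\end{cases}\tag{1}$$
In the first case we call $\mathbf i-\mathbf e$ and $\mathbf i$ *partners*. Each site has at most one partner, and partners have opposite errors. The pairing is not observed.

This field is stationary and 1-dependent, with marginal density $g$. If $g(y)=\cos^2(\pi y/2)\mathbf 1_{|y|\le1}$, it is also bounded. Under A1, the model then meets the regularity, dependence and boundedness conditions of Ternynck (2014).

Let $\ell\ge2$ divide $m$, and put $\rho=\ell/m$. Let $\mathcal P_\rho$ be the partition into $q=\rho^{-N}$ cubes of $k=\ell^N$ sites.

### 3.1. Procedure of estimation

Let $\mathcal V_b$ be a Voronoi partition of $\mathcal E$ associated with a $b/10$-net. Its pieces have diameter at most $b/5$ and measure at least $cb^D$. Write $\bar f_E$ for the $\mu$-average of $f$ on $E$. Put $k'=k(1-1/\ell)/2$ and
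$$b_0=C_3\Big(\frac{\log^2n}{n}\Big)^{\frac1{D+2}},\qquad b_*=C_3\Big[\Big(\frac{\log^2n}{n}\Big)^{\frac1D}+\Big(\frac{\log^2n}{q}\Big)^{\frac1{D-1}}\Big].$$
The last term is omitted if $D\le1$. The constants $C_0,C_3$ are chosen in the proof.

1. Keep every other layer of cubes along the first axis, so that the retained cubes carry i.i.d. samples. Divide them into $\lceil D^{-1}\log_2n\rceil+2$ batches, each made of $\lceil C_0\log n\rceil$ groups of $t$ cubes, with $t$ as large as possible. The *aggregate* of a statistic over a batch is the median of its group averages.

2. Set $b=b_0$. On each $E\in\mathcal V_b$, define $f$ as the aggregate over the first batch of $(k\mu(E))^{-1}\sum_{\mathbf i\in\mathcal C}\mathbf 1_E(X_{\mathbf i})Y_{\mathbf i}$, where $\mathcal C$ denotes a cube.

3. While $b\ge b_*$, take a new batch. Put $R_{\mathbf i}=Y_{\mathbf i}-f(X_{\mathbf i})$, $H_b(y)=y\mathbf 1_{|y|\le2b}$ and
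$$S_{\mathcal C}(E)=\sum_{\mathbf i,\mathbf j\in\mathcal C,\ \mathbf i\ne\mathbf j}\mathbf 1_E(X_{\mathbf i})H_b(R_{\mathbf i}+R_{\mathbf j}),\qquad E\in\mathcal V_b.$$
Let $\Theta_E$ be the aggregate of $S_{\mathcal C}(E)/(k'\mu(E))$. On each $E$, replace $f$ by
$$\bar f_E+\Theta_E-\tfrac12\sum_{E'\in\mathcal V_b}\mu(E')\Theta_{E'}.$$
Then halve $b$.

4. Return $f$, truncated to $[-1,1]$.

This is a $\mathcal P_\rho$-estimator. It does not need to identify the partners, because the other pairs nearly cancel in Step 3.

### 3.2. Rate of convergence

**Theorem 2.** *Assume A1 and let the noise be (1). If $D>1$, then for large $n$*
$$\mathcal R_n(\mathcal P_\rho)\le C\min\Big\{n^{-\frac1{D+2}},\ \Big(\frac{\log^2n}{n}\Big)^{\frac1D}+\big(\rho^N\log^2n\big)^{\frac1{D-1}}\Big\}.$$
*If $D\le1$, there is $C_4$ such that, for large $n$ and $q\ge C_4\log^2n$,*
$$c\,n^{-1/D}\le\mathcal R_n(\mathcal P_\rho)\le C(\log^2n/n)^{1/D}.$$

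For $D>1$, the two theorems give the following rates for (1), up to factors $n^{o(1)}$. No noise satisfying A2, and A3 for every $\theta$, allows a better exponent.

| Sites per cube | Rate |
|---|---|
| $k\ge n^{3/(D+2)}$ | $n^{-1/(D+2)}$, as with independent errors |
| $n^{1/D}\le k\le n^{3/(D+2)}$ | $\rho^{N/(D-1)}$ |
| $k\le n^{1/D}$ | $n^{-1/D}$, as without noise |

## 4. Conclusion

For i.i.d. covariates of fractal order $D>1$ and rapidly mixing noise satisfying A2, we have found the best exponent that a given spatial resolution can yield. A polynomial gain over the usual kernel rate requires more than $n^{(D-1)/(D+2)}$ cells. Beyond that point, the example gains as much as the lower bound allows.

Theorem 1 needs a large mixing exponent, so it does not cover the whole range $\theta>4N$ of Ternynck (2014). It bounds the worst-point and integrated risks, rather than the risk at each prescribed point. We have not treated dependent covariates, the exact subpolynomial factors, or $D\le1$ with fewer than $C_4\log^2n$ cells.

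## 5. Appendix

### 5.1. Some preliminary results for the proofs

We write $h$ for differential entropy, $I$ for mutual information and $\varepsilon$ for a variable with density $g$. Throughout, $n$ is large. Lemmas 1–5 are stated under the assumptions of Theorem 1.

Let $\pi$ be uniform among the permutations preserving every cell, independently of the data. The vector $(X_{\pi(\mathbf i)})$ is i.i.d. and independent of $\pi$ and the noise. By invariance, it suffices to prove the lower bound for arbitrary estimators in the model
$$Y_{\mathbf i}=r(X_{\mathbf i})+\varepsilon_{\pi(\mathbf i)}.\tag{2}$$

The shuffled noise may still have a singular law. We smooth it with a small random Lipschitz function. Fix $1/n\le\delta\le1/4$, put $u_l=2^{-l}\delta$, and let $L$ be the first integer with $u_L\le n^{-3}$. For $0\le l\le L$, choose a $u_l$-net $\mathcal N_l$ and set
$$\chi_{l,z}(x)=\min\{1,(2-d(x,z)/u_l)_+\},\qquad s_l=a\,u_l\sum_{z\in\mathcal N_l}U_{l,z}\chi_{l,z}.$$
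Here $a=c_0/\log n$ and the $U_{l,z}$ are independent and uniform on $[-1,1]$. Put
$$s=\sum_{l\le L}s_l,\qquad s^\circ=\sum_{l<L}s_l,\qquad\tau=au_L.$$
By Remark 2 and $L\le C\log n$, we can fix $c_0$ so that $s$ is $\frac12$-Lipschitz and $|s|,|s^\circ|,\tau\le\delta/8$. Note that $1/\tau\le Cn^3\log n$.

With further independent variables $\xi_{\mathbf i}$, uniform on $[-1,1]$, define
$$Z_{\mathbf i}=\varepsilon_{\pi(\mathbf i)}+s^\circ(X_{\mathbf i})+\tau\xi_{\mathbf i}.$$
Let $\Delta$ be the difference of two independent copies of $s^\circ$. Let $T$ be the density of the difference of two independent copies of $\tau\xi_{\mathbf i}$. Set
$$\nu(y)=\int T(y+\Delta(x))\,\mu(dx).$$
This random probability density is supported in $[-\delta,\delta]$ and bounded by $1/(2\tau)$. Its Fourier transform is
$$\hat\nu(t)=\int e^{-\imath ty}\nu(y)\,dy=\hat T(t)\int e^{\imath t\Delta}d\mu,\qquad\hat T(t)=\Big(\frac{\sin\tau t}{\tau t}\Big)^2.$$

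Finally, let $\Lambda=n^{\kappa/2}$ and $V_n=\int\min(1,\sqrt{ng})$. By Hölder's inequality and the moment assumption,
$$V_n\le n^{\kappa/8}\int g^{\kappa/8}\le Cn^{\kappa/8}.$$

**Lemma 1.** *If $V$ is independent of $\varepsilon$ and $|V|\le\delta$, then $h(\varepsilon+V)\le h(\varepsilon)+5J\delta^2$.*

**Lemma 2.** *Let $A$ be a nonnegative $k\times k$ matrix, and let $M_A=\max_\sigma k^{-1}\sum_iA_{i\sigma(i)}$, the maximum being over permutations. The permanent of $A$ satisfies*
$$\log\frac{\operatorname{per}A}{k!}\le\frac1k\sum_{i,j}A_{ij}-k+(M_A+3)\log(k+1).$$

**Lemma 3.** *Let $\mathcal C\subset\mathcal I_n$, and let $f:\mathbb R\to\mathbb C$ satisfy $|f|\le1$ and $\operatorname{Card}(\mathcal C)\,\mathbb E|f(\varepsilon)|^2\le V_n$. Then $S=\sum_{\mathbf i\in\mathcal C}(f(\varepsilon_{\mathbf i})-\mathbb Ef(\varepsilon))$ satisfies*
$$\mathbb E(|S|^2-\Lambda/2)_+\le n^{-4}.$$

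**Lemma 4.** *There are $c,C>0$ such that the following holds whenever $\lambda\log n\le c\delta^{1-D}$. If $\beta$ is deterministic, $|\beta|\le\lambda$ and $\int\beta\hat\nu$ is real, then*
$$\mathbb E\exp\Big(\frac1{2\pi}\int\beta\hat\nu\Big)\le2\exp\Big(\frac{C\lambda\log n}{\delta}\Big).$$

The next lemma is the main step. It shows that $Z$ has nearly the entropy of independent noise.

**Lemma 5.** *If $qn^\kappa\le\delta^{1-D}$, then $h(Z\mid X)\ge nh(\varepsilon)-C(n\delta^2+qn^\kappa/\delta)$.*

**Lemma 6.** *In the setting of Section 3, let $f$ be deterministic and put $\varphi=r-f$. If $\sup|\varphi|\le b$ and $kb^3\le1$, then, with $p=\mu(E)$,*
$$|\mathbb ES_{\mathcal C}(E)-k'p(\bar\varphi_E+\bar\varphi_{\mathcal E})|\le Cpk^2b^4,\qquad\operatorname{Var}S_{\mathcal C}(E)\le Cpkb^2(1+kb).$$

### 5.2. Proofs

#### 5.2.1. Proof of Theorem 1

We start with the standard Assouad–Fano reduction, in model (2). Let $z_1,\dots,z_M$ be a $4\delta$-net, so that $M\ge c\delta^{-D}$. For independent uniform signs $\omega_j$, put
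$$r_\omega(x)=\frac14\sum_j\omega_j(2\delta-d(x,z_j))_+.$$
These bumps have disjoint supports. Hence $r_\omega$ is $\frac12$-Lipschitz and bounded by $\delta/2$. We use either $r=r_\omega$ or $r=r_\omega+s$. In both cases $r\in\mathcal L$ and $\omega_jr\ge\delta/8$ on $B(z_j,\delta)$.

Given an estimator, which we may assume bounded, let $\hat\omega_j$ be the sign of its integral over that ball. Each wrong sign contributes at least $c\delta^{D+2}$ to $\int(\hat r-r)^2d\mu$. Let $\bar p$ be the average probability of a wrong sign and $h_2$ the binary entropy. Fano's inequality gives
$$I(\omega;Y\mid X)\ge M(\log2-h_2(\bar p)).$$
Since $\log2-h_2(1/4)>1/10$,
$$I(\omega;Y\mid X)\le M/10\quad\Longrightarrow\quad\sup_{r\in\mathcal L}\mathbb E\int(\hat r-r)^2d\mu\ge c\delta^2.\tag{3}$$

Given $X$, the responses involve at most $n$ signs, so the information is at most $n\log2$. Taking $r=r_\omega$ and $\delta=cn^{-1/D}$ in (3) gives the lower bound $cn^{-1/D}$. This part is valid for every $D>0$.

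It remains to obtain the lower bound $c\delta$ for
$$\delta=c_1\min\{n^{-1/(D+2)},(qn^\kappa)^{-1/(D-1)}\},$$
where $c_1$ is small. If $\delta<1/n$, the previous bound suffices. Otherwise take $r=r_\omega+s$.

With probability at least $1-Cn^2u_L^D\ge1-C/n$, the covariates are at mutual distances at least $3u_L$. On this event, each $X_{\mathbf i}$ has a function $\chi_{L,z}$ equal to 1 at $X_{\mathbf i}$ and to 0 at all other covariates. Given such an $X$, the pair $(\omega,Y)$ is therefore distributed as $(\omega,r_\omega(X)+Z)$ with an independent vector added to the second component. Off this event we use the bound $n\log2$. Data processing gives
$$I(\omega;Y\mid X)\le C+h(r_\omega(X)+Z\mid X)-h(Z\mid X).$$
By subadditivity and Lemma 1, the first entropy is at most $nh(\varepsilon)+5Jn\delta^2$. Lemma 5 then yields
$$I(\omega;Y\mid X)\le C(n\delta^2+qn^\kappa/\delta)\le C(c_1^{D+2}+c_1^{D-1})\delta^{-D}.$$
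For small $c_1$ this is at most $M/10$, and (3) applies. □

#### 5.2.2. Proof of Corollary 1

The lower bound follows from Theorem 1. For the upper bound, average the responses whose covariates lie in $B(x,b)$, and return 0 if their number $Q$ is zero.

The covariance inequality $|\operatorname{Cov}(U,V)|\le C\alpha^{1/2}\|U\|_4\|V\|_4$ and A2–A3 show that the noise covariances are summable. Given $X$, the mean square error is thus at most $b^2+C/(Q+1)$. Since $Q$ is binomial, $\mathbb E(Q+1)^{-1}\le C/(nb^D)$. Take $b=n^{-1/(D+2)}$. □

#### 5.2.3. Proof of Theorem 2

The lower bound $cn^{-1/D}$ and the upper bound $Cn^{-1/(D+2)}$ were proved above. Put $n'=n/\log^2n$ and $q'=q/\log^2n$. We may assume that
$$q'\ge C_4\max\{1,(n')^{(D-1)/(D+2)}\}.\tag{4}$$
For $D\le1$ this is the hypothesis. For $D>1$, its failure implies $(q')^{-1/(D-1)}\ge cn^{-1/(D+2)}$, and the kernel estimator suffices.

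We choose $C_0$, then $C_3$, then $C_4$ sufficiently large. By (4), $t\ge cq'$ and $kb_0^3\le C_3^3/C_4$.

Suppose a statistic has bias at most $b/10$ and variance at most $tb^2/400$. By Chebyshev's inequality, each group average is within $b/5$ of the target with probability at least $3/4$. By Hoeffding's inequality, so is the aggregate, except with probability $n^{-C_0/8}$. This is the usual median-of-means argument.

The statistic in Step 2 has mean $\bar r_E$ and variance at most $C/(kb_0^D)\le tb_0^2/400$. When its aggregates are accurate, $\sup|f-r|\le b_0$.

Now condition on the batches already used, and suppose $\sup|f-r|\le b$ with $b_*\le b\le b_0$. By Lemma 6, the statistic in Step 3 estimates $\bar\varphi_E+\bar\varphi_{\mathcal E}$ with bias at most $Ckb^4\le b/10$. Its variance divided by $t$ is at most
$$Cb^2\Big(\frac1{n'b^D}+\frac{b^{1-D}}{q'}\Big)\le\frac{b^2}{400}.$$
The $\mu$-weighted sum of the targets is $2\bar\varphi_{\mathcal E}$. When all aggregates are accurate, the updated value on $E$ is therefore within $b/5+b/10$ of $\bar r_E$. It is then within $b/2$ of $r$ throughout $E$.

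There are enough batches to reach $b<b_*$, and at most $Cn\log n$ aggregates are computed. For large $C_0$, the final uniform error is thus at most $b_*$ with probability at least $1-n^{-2/D}$. It is always at most 2, which gives the result. □

#### 5.2.4. Proof of Lemma 1

Let $V'$ be $V$ plus an independent uniform variable on $[-\delta,\delta]$. Its density is at most $1/(2\delta)$ and vanishes outside $[-2\delta,2\delta]$. It is therefore at most 10 times the density of a centred Gaussian variable $G$ of variance $\delta^2$, which we take independent of $\varepsilon$.

Entropy is concave and does not decrease under convolution. Hence
$$h(\varepsilon+G)\ge\tfrac1{10}h(\varepsilon+V')+\tfrac9{10}h(\varepsilon)\ge\tfrac1{10}h(\varepsilon+V)+\tfrac9{10}h(\varepsilon).$$
De Bruijn's identity and the decrease of Fisher information under convolution give $h(\varepsilon+G)\le h(\varepsilon)+J\delta^2/2$ (see Barron (1986)). □

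#### 5.2.5. Proof of Lemma 2

We adapt Radhakrishnan's (1997) proof of Bregman's inequality. Assume $\operatorname{per}A>0$, and draw $\sigma$ with probability $\prod_iA_{i\sigma(i)}/\operatorname{per}A$.

Fix an order of the rows. Let $S_i$ be the sum of the entries of row $i$ over the columns that $\sigma$ does not assign to earlier rows. Choosing unused columns successively, proportionally to the entries, produces $\sigma$ with probability $\prod_iA_{i\sigma(i)}/S_i$. These probabilities sum to at most 1. Nonnegativity of relative entropy therefore gives
$$\log\operatorname{per}A\le\sum_i\mathbb E\log S_i.$$

Order the rows by decreasing independent uniform marks in $[0,1]$. Given $\sigma$ and the mark $u$ of row $i$, the mean of $S_i$ is at most $A_{i\sigma(i)}+u\sum_jA_{ij}$. Put $\bar A=k^{-2}\sum_{i,j}A_{ij}$. Jensen's inequality and $k!\ge(k/e)^k$ give
$$\log\frac{\operatorname{per}A}{k!}\le k+k\int_0^1\log(M_A/k+u\bar A)\,du.$$
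Apply $\log y\le\log y_0+y/y_0-1$ with $y_0=u+1/k$, and integrate. The right-hand side is at most
$$k\log(1+1/k)+M_A\log(k+1)+(\bar A-1)(k-\log(k+1)).$$
The claim follows from $\bar A\ge0$ and $k\log(1+1/k)\le1\le2\log(k+1)$. □

#### 5.2.6. Proof of Lemma 3

Let $p=\lceil2+20/\kappa\rceil\le23/\kappa$ and $m_0=\lceil n^{\kappa/(16N)}\rceil$. Split $\mathcal C$ into its $m_0^N$ residue classes modulo $m_0$, and treat real and imaginary parts separately.

The $2p$-th power of the sum over one class expands into at most $n^{2p}$ monomials. Each involves at most $2p$ distinct sites, at mutual distances at least $m_0$. Separate these sites one at a time, using $|\operatorname{Cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty$. The moment differs from its value for independent variables by at most $Cn^{2p}m_0^{-\theta}\le C$.

For independent variables, Rosenthal's inequality bounds this moment by $C(V_n^p+V_n)$. Minkowski's inequality now gives
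$$\|S\|_{2p}\le Cm_0^N(1+V_n)^{1/2}\le Cn^{\kappa/8}.$$
Consequently,
$$\mathbb E(|S|^2-\Lambda/2)_+\le(\Lambda/2)^{1-p}\,\mathbb E|S|^{2p}\le Cn^{\kappa/2-p\kappa/4}\le Cn^{-5}.\qquad\square$$

#### 5.2.7. Proof of Lemma 4

Because $\Delta$ is a difference of independent copies,
$$\mathbb E\prod_{j=1}^p\hat\nu(t_j)=\prod_{j=1}^p\hat T(t_j)\int\Big|\mathbb Ee^{\imath\sum_jt_js^\circ(x_j)}\Big|^2\mu^{\otimes p}(dx)\ge0.$$
It follows that
$$\Big|\mathbb E\Big(\frac1{2\pi}\int\beta\hat\nu\Big)^p\Big|\le\lambda^p\,\mathbb E\nu(0)^p.\tag{5}$$

We bound the last moment by local nondeterminism, an idea due to Berman (1973). Fix $x_1,\dots,x_p$, and let $\varrho_j=\min_{i<j}d(x_i,x_j)$, with $\varrho_1=\infty$.

Suppose some $l<L$ satisfies $3u_l\le\varrho_p$, and take the smallest. Then $u_l\ge\min(\delta,\varrho_p/6)$. Choose $z\in\mathcal N_l$ with $d(x_p,z)<u_l$. The variable $U_{l,z}$ of the first copy enters $\Delta(x_p)$ with coefficient $au_l$, and enters no $\Delta(x_i)$ with $i<p$. Integrating over this variable bounds the factor $T(\Delta(x_p))$ by $1/(2au_l)$.

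If there is no such $l$, then $\varrho_p<6u_L$, and $T\le1/(2au_L)\le3/(a\varrho_p)$. Induction on $p$ therefore gives
$$\mathbb E\prod_{j=1}^pT(\Delta(x_j))\le\prod_{j=1}^p\frac3a\big(\delta^{-1}+\varrho_j^{-1}\big).$$
Since $D>1$, uniformly in $x_1,\dots,x_{j-1}$,
$$\int\varrho_j^{-1}\mu(dx_j)\le\int_0^\infty\min(1,Cjy^{-D})\,dy\le Cj^{1/D}.$$
Integrate over $x_p,\dots,x_1$ in that order. The right-hand side of (5) is at most $[\lambda'\max(\delta^{-1},p^{1/D})]^p$, where $\lambda'=C\lambda\log n$.

In the exponential series, the terms with $p\le\delta^{-D}$ sum to at most $e^{\lambda'/\delta}$. Each remaining term is at most $(e\lambda'\delta^{D-1})^p\le2^{-p}$, provided $c$ is small. □

#### 5.2.8. Proof of Lemma 5

*Reduction to permanents.* Condition on the unshuffled noise, and let $f_X$ be the density of $Z$ given $X$ and this noise. By Jensen's inequality, the corresponding conditional entropy, averaged over $X$, is at least $-\log\mathbb E_X\int f_X^2$. Taking two independent copies of $(\pi,s^\circ,\xi)$ and integrating over the i.i.d. covariates gives
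$$\mathbb E_X\int f_X^2=\mathbb E_\Delta\prod_{\mathcal C\in\mathcal P}P_{\mathcal C},\qquad P_{\mathcal C}=\frac{\operatorname{per}[\nu(\varepsilon_{\mathbf i}-\varepsilon_{\mathbf j})]_{\mathbf i,\mathbf j\in\mathcal C}}{(\operatorname{Card}\mathcal C)!}.$$
Han and Niles-Weed (2024) use such a representation for independent smoothing. Here the kernel $\nu$ is random and shared by all cells. As conditioning reduces entropy,
$$-h(Z\mid X)\le\mathbb E_\varepsilon\log\mathbb E_\Delta\prod_{\mathcal C}P_{\mathcal C}.\tag{6}$$

*One cell.* Let $\mathcal C$ have $k$ sites. Put $w=(g+1/k)^{-1/2}$ and
$$A_{\mathbf{ij}}=w(\varepsilon_{\mathbf i})\,\nu(\varepsilon_{\mathbf i}-\varepsilon_{\mathbf j})\,w(\varepsilon_{\mathbf j}).$$
Then
$$\log P_{\mathcal C}=\sum_{\mathbf i\in\mathcal C}\log(g(\varepsilon_{\mathbf i})+1/k)+\log\frac{\operatorname{per}A}{k!}.$$
Since $\log(1+y)\le\min(y,\sqrt y)$, the sum has expectation at most $-kh(\varepsilon)+V_n$.

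Define
$$\Psi(t)=\int e^{\imath ty}w(y)g(y)\,dy,\qquad G(t)=\frac1{\sqrt k}\sum_{\mathbf i\in\mathcal C}\big(w(\varepsilon_{\mathbf i})e^{\imath t\varepsilon_{\mathbf i}}-\Psi(t)\big),$$
and $W=k^{-1}\sum_{\mathbf i\in\mathcal C}w(\varepsilon_{\mathbf i})^2$. We have $w^2\le k$ and $\mathbb Ew(\varepsilon)^2\le V_n$. Lemma 3 thus applies to $k^{-1/2}w(y)e^{\imath ty}$ and to $w^2/k$. Using $V_n+1\le\Lambda/2$, we obtain
$$\mathbb E|G(t)|^2\le\Lambda,\qquad\mathbb E(|G(t)|^2-\Lambda)_+\le n^{-4},\qquad\mathbb E(W-\Lambda)_+\le n^{-4}.\tag{7}$$

We now bound the two quantities in Lemma 2. By the Cauchy–Schwarz inequality,
$$M_A\le W\max_{\mathbf i,\mathbf j}\nu(\varepsilon_{\mathbf i}-\varepsilon_{\mathbf j})\le\Lambda\max_{\mathbf i,\mathbf j}\nu(\varepsilon_{\mathbf i}-\varepsilon_{\mathbf j})+\frac{(W-\Lambda)_+}{2\tau}.$$
By Fourier inversion,
$$\frac1k\sum_{\mathbf i,\mathbf j}A_{\mathbf{ij}}=\frac1{2\pi}\int\hat\nu\,\Big(k|\Psi|^2+2\sqrt k\operatorname{Re}(G\bar\Psi)+|G|^2\Big).$$
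The three terms in parentheses are real and even, so their contributions are real.

- The first contribution is at most $k\int(wg)^2\le k$, by Plancherel's identity.

- Since $|\hat\nu(t)-1|\le\min(2,\delta|t|)$, the second is at most
$$\frac{\sqrt k}{\pi}\int\operatorname{Re}(G\bar\Psi)+\frac{\sqrt k}{\pi}\int\min(2,\delta|t|)\,|G|\,|\Psi|.$$
The map $y\mapsto y^2(y^2+1/k)^{-1/2}$ is 2-Lipschitz and sends $\sqrt g$ to $wg$. Hence $\int t^2|\Psi|^2\le2\pi J$. In particular $\Psi$ is integrable, and the first integral has mean zero. By (7) and Cauchy–Schwarz, the other term has mean at most
$$C\sqrt{k\Lambda}\Big(\int\min(2/|t|,\delta)^2dt\Big)^{1/2}\le C\sqrt{k\Lambda\delta}\le C(k\delta^2+\Lambda/\delta).$$

- With $\beta_{\mathcal C}=\min(|G|^2,\Lambda)$, the third is at most
$$\frac1{2\pi}\int\beta_{\mathcal C}\hat\nu+\frac1{2\pi}\int\hat T\,(|G|^2-\Lambda)_+.$$
The last term has mean at most $n^{-4}/(2\tau)\le C$.

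Lemma 2 therefore gives
$$\log P_{\mathcal C}\le\Gamma_{\mathcal C}+\Lambda\log(n+1)\max_{\mathbf i,\mathbf j\in\mathcal C}\nu(\varepsilon_{\mathbf i}-\varepsilon_{\mathbf j})+\frac1{2\pi}\int\beta_{\mathcal C}\hat\nu,$$
where $\Gamma_{\mathcal C}$ and $\beta_{\mathcal C}$ depend on the noise but not on $\Delta$, and
$$\mathbb E\Gamma_{\mathcal C}\le-kh(\varepsilon)+C(k\delta^2+\Lambda/\delta).\tag{8}$$

*All cells.* Bound the exponential of each maximum by the sum of the exponentials, and multiply over the cells. Then $\prod_{\mathcal C}e^{-\Gamma_{\mathcal C}}P_{\mathcal C}$ is bounded by a sum of at most $n^{2q}$ terms $\exp(\frac1{2\pi}\int\beta\hat\nu)$, with
$$\beta(t)=\sum_{\mathcal C}\big(\Lambda\log(n+1)e^{\imath ty_{\mathcal C}}+\beta_{\mathcal C}(t)\big).$$
Here each $y_{\mathcal C}$ is a difference of two errors. Given the noise, each $\beta$ is deterministic and bounded by $\lambda=q\Lambda(1+\log(n+1))$.

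Since $\lambda\log n=o(qn^\kappa)$ uniformly in $q$, Lemma 4 applies and yields
$$\log\mathbb E_\Delta\prod_{\mathcal C}P_{\mathcal C}\le\sum_{\mathcal C}\Gamma_{\mathcal C}+2q\log n+Cqn^\kappa/\delta.$$
Take the expectation over the noise and use (6) and (8). □

#### 5.2.9. Proof of Lemma 6

Write $S_{\mathcal C}(E)=S_1+S_2$, where $S_1$ collects the pairs of partners. For partners,
$$H_b(R_{\mathbf i}+R_{\mathbf j})=\varphi(X_{\mathbf i})+\varphi(X_{\mathbf j}).$$
The expected number of ordered pairs of partners in $\mathcal C$ is $k'$, so $\mathbb ES_1=k'p(\bar\varphi_E+\bar\varphi_{\mathcal E})$. Moreover, $S_1$ is a sum over at most $k$ lattice edges in direction $\mathbf e$. Each term has second moment at most $Cpb^2$ and is correlated with at most two others. Thus $\operatorname{Var}S_1\le Ckpb^2$.

For $S_2$, note that $g$ is bounded and $g'\in L^2$, by A2. Since $g$ is even,
$$|g*g(y)-g*g(0)|=\tfrac12\|g-g(\cdot-y)\|_{L^2}^2\le Cy^2.\tag{9}$$
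Also, the function
$$F(y)=\mathbb EH_b(y+\varepsilon)=\int_0^{2b}z\,[g(y-z)-g(y+z)]\,dz$$
satisfies $\|F\|_{L^2}\le Cb^3$, by Minkowski's inequality.

Condition on $\zeta$. The cube splits into independent units, namely its pairs of partners and its remaining single sites. Every summand of $S_2$ involves two different units. Because $H_b$ is odd, (9) shows that these summands have a common mean $m_1$ with $|m_1|\le Cpb^4$. Their second moments are at most $Cpb^3$.

Integrating out either of the two errors in a summand leaves $\mathbf 1_E(X_{\mathbf i})F(\varepsilon+\varphi(X_{\mathbf i})+\varphi(X_{\mathbf j}))$, where $\varepsilon$ is the other error. Its second moment is at most $Cpb^6$. By Jensen's inequality, the same bound holds for the conditional mean of the summand given either unit.

There are $O(k^2)$ pairs of summands sharing both units, each with covariance at most $Cpb^3$. There are $O(k^3)$ pairs sharing exactly one unit. These are conditionally independent given that unit, so their covariance is at most $Cpb^6$. All other covariances vanish.

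Finally, the number of partners has variance $O(k)$, so $\operatorname{Var}\mathbb E(S_2\mid\zeta)\le Ckm_1^2$. Since $kb^3\le1$,
$$\operatorname{Var}S_2\le Cp(k^2b^3+k^3b^6+kb^8)\le Cpk^2b^3.\qquad\square$$
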